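# k-means of lines in a sliding window: the price of forgetting

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The k-means of $n$ lines can be approximated in an insertion-only stream using $\log^{O(1)} n$ memory, with an exponent that does not depend on $k$. We ask how much more memory is needed when old lines expire, and whether a few spare centers reduce it.

Fix $k$, the dimension and $\varepsilon$, and let the coordinates be integers of magnitude at most $n$. The task is to maintain $k+j$ centers whose cost on the last $n$ lines is at most $1+\varepsilon$ times that of the best $k$ centers. We prove that the memory required is

$$(\log n)^{\frac{k}{j+1}\pm O(1)},$$

where the $O(1)$ is an absolute constant. Thus expiration moves $k$ into the exponent, one spare center halves the exponent, two divide it by three, and so on. The upper bound holds in every dimension. The lower bound holds in the plane, for every constant approximation factor.

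Our main technical result is geometric. One center may serve many families of concurrent lines, but its distance from their common point is expensive to describe for at most one of them.

## 2 Introduction

A camera that sees a marker learns a line on which the marker lies. Locating $k$ markers therefore leads to the problem of finding $k$ points that minimize the sum of squared distances to given lines. Marom and Feldman [1, 2] constructed coresets for this problem and used them to process streams of lines.

When the markers move, old observations must be dropped. The abstract of [1] lists sliding windows among the extensions of the method, but no bound for them is proved there. The published version [2] supports deletions using linear space.

For points, the analogous problem is well understood. Sliding windows need only $\log^{O(1)} n$ memory for every fixed $k$, with an absolute exponent and no spare centers [7, 8]. We show that lines behave differently, and we determine the exponent, up to an additive constant, for every number of spare centers.

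### 2.1 Preliminaries

- An *input line* is given by two distinct points of $\{-U,\dots,U\}^d$, where $d\ge2$. Collections of lines are multisets. We write $[n]=\{1,\dots,n\}$, and $\mathrm{Ball}(r)$ for the closed ball of radius $r$ about the origin.
- For a set $C$ of points, $\mathrm{dist}(\ell,C)$ is the Euclidean distance from the line $\ell$ to its nearest point in $C$. Let $\mathrm{cost}(L,C)=\sum_{\ell\in L}\mathrm{dist}^2(\ell,C)$ and $\mathrm{opt}_k(L)=\min_{|C|\le k}\mathrm{cost}(L,C)$. For weighted lines the sum is weighted.
- $\rho(y,z)$ is the sine of the angle between the lines $y$ and $z$. It satisfies the triangle inequality, because the angle does and the sine is increasing and concave on $[0,\pi/2]$.
- We assume that $0\le j\le k$ and that $1/\varepsilon\ge30$ is an integer. We put
$$g=\lfloor k/(j+1)\rfloor,\qquad \Delta=2dU,\qquad m=\lceil\log_2(2n\Delta^2/\varepsilon)\rceil .$$
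- $f(k)$ stands for a factor $(2k)^{O(k)}$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 2.2 Problem Statement

Input lines arrive in an order that is fixed in advance. The *window* $W$ consists of the last $n$ of them.

**Definition 2.1 ($(\alpha,j)$-answer)** *An $(\alpha,j)$-answer for $W$ is a set $P$ of at most $k+j$ points and a number $v$ such that*

$$\mathrm{cost}(W,P)\le v\le\alpha\cdot\mathrm{opt}_k(W).$$

The case $j=0$ is the usual problem. We seek the least memory with which a one-pass algorithm can provide such answers.

### 2.3 Related Work

Gao, Langberg and Schulman [3] studied k-center for lines. Marom and Feldman [1, 2] treated k-means by translating each line to a nearby approximate center. This reduces the problem to the weighted centers of Feldman and Schulman [4]. We use their streaming coreset as a black box. We also borrow their translation step, and their way of moving a center first to a line and then along it.

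Har-Peled [5] proved that coresets for weighted centers must be exponential in $k$. Our lower bound likewise spends one center per scale, and uses the arrival order to let each center choose among many scales.

For points in sliding windows, Braverman et al. [6] obtained a constant-factor k-median approximation with $2k$ centers. Epasto et al. [7] and Woodruff, Zhong and Zhou [8] reached $1+\varepsilon$ with $k$ centers.

For fitting flats to integer points, there are coresets [11] and online coresets [12] of polylogarithmic size, with an exponent that depends on $k$ and on the dimension. We know of no earlier sliding-window bound stated for k-means of lines, and of no trade-off between such an exponent and the number of centers.

**Other works**

Our algorithm has the form of a smooth histogram [9]. As in [10] for matrices, it compares two suffixes on all queries rather than on their optimal values. Our ladders extend the semi-ladders of [13] to several witnesses per step. The count of scales in Claim 4.6 is a standard volume-growth argument; see e.g. [14].

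## 3 Sliding windows for k-means for lines

We start from the known result for insertions.

**Definition 3.1 (coreset)** *A nonnegatively weighted subset $S$ of $L$ is a $(k,\varepsilon)$-coreset if $|\mathrm{cost}(S,C)-\mathrm{cost}(L,C)|\le\varepsilon\,\mathrm{cost}(L,C)$ whenever $1\le|C|\le k$.*

**Theorem 3.2 (Marom and Feldman [2])** *There is a one-pass algorithm that, on a stream of at most $2n$ lines and with probability at least $1-\delta$, holds a $(k,\varepsilon)$-coreset of the lines seen so far after every arrival. The number of lines it stores, and its update time, are at most $f(k)\,(d\log(n/\delta)/\varepsilon)^{O(1)}$.*

We apply it with $k+j\le2k$ centers and $\delta=1/(2n^2)$. With weights rounded as usual, one instance takes $f(k)(dm/\varepsilon)^{O(1)}$ bits.

Our algorithm runs such instances on several suffixes of the stream, called *checkpoints*. Roughly, a suffix $Y$ *absorbs* a longer suffix $X$ if every set $C$ of $k$ centers can be completed, by $j$ more centers, to a solution that serves $X$ almost as well as $C$ serves $Y$. This stays true when new lines arrive. Hence a checkpoint between $Y$ and $X$ can be discarded, and neither the errors nor the spare centers accumulate.

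**Theorem 3.3** *There is an algorithm that returns at any given time, with probability at least $1-1/n$, a $(1+O(\varepsilon),j)$-answer for the window. It uses*

$$f(k)\,(d/\varepsilon)^{O(1)}\;m^{\lfloor k/(j+1)\rfloor+O(1)}$$

*bits. For fixed $k,d,\varepsilon$, its time per line is polylogarithmic in $nU$.*

The algorithm starts a new copy of Algorithm 1 every $n$ lines and runs each copy for $2n$ lines. At all times, some live copy has read the whole window, and that copy answers.

**Algorithm 1: UPDATE$(\ell)$**

*Input:* A new line $\ell$, and checkpoints $X_1\subset\dots\subset X_q$. Each $X_i$ is represented by its starting time and an instance of Theorem 3.2 that holds a coreset $S_i$.

*Output:* An answer $(P,v)$, if $W\subseteq X_q$.

1. Add an empty checkpoint at the front of the list, and feed $\ell$ to all checkpoints.
2. **While** ABSORBS$(S_i,S_{i+2})$ accepts for some $i$, discard checkpoint $i+1$. (See Algorithm 2.)
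3. Let $i$ be the least index with $W\subseteq X_i$.
4. Let $P$ minimize $\mathrm{cost}(S_i,P)$ over all sets of at most $k+j$ points of $G(S_i)$. (See Claim 4.9.)
5. **Return** $P$ and $v=\mathrm{cost}(S_i,P)/(1-\varepsilon)$.

The next theorem shows that the exponent is right, even for much coarser approximations.

**Theorem 3.4** *Fix $0\le j<k$ and $d=2$. Let $U$ be sufficiently large, $n\ge\log_2^{k+1}U$ and $\alpha\ge1$. An algorithm that returns an $(\alpha,j)$-answer for the final window with probability at least $2/3$ needs*

$$\Omega_k\!\left(\Big(\frac{\log U}{\log(\alpha\log U)}\Big)^{\lfloor k/(j+1)\rfloor}\right)$$

*bits. This holds even if it reports only $v$. If it reports only $P$, the bound holds with the exponent reduced by one.*

For $U=n$ the two theorems give the formula in the abstract. In particular, no function $F$ makes $F(k)\log^{O(1)}n$ bits sufficient with exactly $k$ centers, whereas $f(k)\log^{O(1)}n$ bits suffice with $\lceil1.01k\rceil$ centers.

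The lower bound also applies to streams with arbitrary deletions. We have no matching algorithm for that model, and we do not determine the additive constant in the exponent.

## 4 Proof of Correctness

The main task is to bound the number of checkpoints. We bound the length of a geometric configuration called a ladder in Section 4.2, and extract a ladder from a long list of checkpoints in Section 4.3. Section 4.4 completes the upper bound, and Section 4.5 proves the lower bound.

### 4.1 Distances and Precision

**Claim 4.1** *Let $y,z$ be lines, $b\in y$ and $c\in\mathbb R^d$. If $b\in z$, then*

$$\big|\,\|c-b\|\rho(y,z)-\mathrm{dist}(z,c)\big|\le\mathrm{dist}(y,c).\tag{1}$$

*For arbitrary $z$,*

$$\big|\,\|c-b\|\rho(y,z)-\mathrm{dist}(z,b)\big|\le\mathrm{dist}(y,c)+\mathrm{dist}(z,c).\tag{2}$$

**Proof.** For (1), assume $c\ne b$ and let $\ell$ be the line through $b$ and $c$. Then $\mathrm{dist}(y,c)=\|c-b\|\rho(y,\ell)$, and likewise for $z$. Now use the triangle inequality for $\rho$.

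For (2), let $\hat z$ be the translate of $z$ through $b$. Projecting along $z$ shows that $|\mathrm{dist}(\hat z,c)-\mathrm{dist}(z,b)|\le\mathrm{dist}(z,c)$. Apply (1) to $y$ and $\hat z$. □

Put $V=4n\Delta^3$, $\gamma=\Delta^{-10}/9$ and $\eta=\varepsilon\gamma/2$.

**Claim 4.2** *Nonparallel input lines have $\rho\ge\Delta^{-2}\ge2^{-m}$. If $L$ consists of at most $2n$ input lines and $r\ge1$, then $\mathrm{opt}_r(L)$ is attained in $\mathrm{Ball}(V)$, and is either $0$ or at least $\gamma$.*

**Proof.** Differences of defining points are integer vectors of length at most $\Delta$. A nonzero wedge product of integer vectors has norm at least $1$. Hence $\rho\ge\Delta^{-2}$ for nonparallel lines, and disjoint lines are at distance at least $\Delta^{-2}$.

Consider one cluster and its least-squares center $c$. Comparison with the origin shows that $c$ is within $n\Delta$ of every line of the cluster. Let $b$ be a defining point of one such line. If the cluster contains a line not parallel to it, then (2) gives $\|c-b\|\le3n\Delta^3$. Otherwise we can slide $c$ in the common direction until $\|c-b\|\le n\Delta$. In both cases $c\in\mathrm{Ball}(V)$.

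If the optimum is positive, some cluster has no common point. Let all its lines be within $\tau$ of its center $c$. If two of them are disjoint, then $\tau\ge\Delta^{-2}/2$. Otherwise two of them meet in a single point $p$ that a third one misses. By Cramer's rule, the coordinates of $p$ have a common denominator at most $\Delta^2$. So the third line is at distance at least $\Delta^{-3}$ from $p$. By (1), $\|c-p\|\le2\tau\Delta^2$. Thus $\Delta^{-3}\le3\tau\Delta^2$, and $\tau^2\ge\gamma$. □

### 4.2 Ladders

**Definition 4.3 (ladder)** *Let $B$ be a set of at most $k$ points and let $\Omega$ be a set of at most $m$ positive numbers. A ladder with $N$ steps has, for every $t\in[N]$, a set $C_t$ of at most $k$ centers and lines $x_{t,0},\dots,x_{t,j}$ that are translates of input lines. Each $x_{t,a}$ has an* apex *$b_{t,a}\in B\cap x_{t,a}$ and a* width *$w_{t,a}\in\Omega$. For all $t$ and $a$ we require:*

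*(i) $w_{t,0}\le\dots\le w_{t,j}$;*

*(ii) $\mathrm{dist}(x_{t,a},\,C_t\cup\{b_{t,0},\dots,b_{t,a-1}\})\ge50\,w_{t,a}$;*

*(iii) $\mathrm{dist}(x_{s,a},C_t)\le w_{s,a}$ for every $s<t$.*

**Theorem 4.4** *Every ladder has at most $f(k)\,m^{g+1}\log^k m$ steps.*

The proof has two parts. We first show that each center of $C_t$ is expensive for at most one of the $j+1$ lines of step $t$. We then identify the step by a short description of the line with the fewest expensive centers.

#### 4.2.1 A Center Has at Most One Owner

The *class* of a ladder line is the pair formed by its apex and its width. By (ii), the apexes in one step are distinct, so a class has at most one line per step.

Fix $t$ and $a$, and write $x,b,w$ for $x_{t,a},b_{t,a},w_{t,a}$. A *contact* of $x$ is a pair $(c,y)$ such that $c\in C_t$, the line $y$ belongs to an earlier step and to the class of $x$, and $\mathrm{dist}(y,c)\le w$. By (iii), every earlier line of the class is in some contact.

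**Claim 4.5** *Let $(c,y)$ and $(c,z)$ be contacts of $x$, and let $R=\|c-b\|$. Then $\rho(y,z)\le2w/R$ and $\rho(y,x)\ge49w/R$.*

**Proof.** We have $R\ge\mathrm{dist}(x,c)\ge50w>0$. Apply (1) to $y,z$ and to $y,x$. □

Call a radius $\theta$ *good* for $(c,y)$ if $2w/R\le\theta<\rho(y,x)$. The $\rho$-ball of a good radius around $y$ contains every $z$ for which $(c,z)$ is a contact, and it does not contain $x$.

We next attach to every line a short list of scales. Let $\nu(y,r)$ be the number of ladder lines $z$ with $\rho(y,z)\le r$, and let

$$I(y)=\{i\in\mathbb Z:\ \nu(y,2^{i+2})\ge2\,\nu(y,2^{i-2})\}.$$

**Claim 4.6** *Every ladder line $y$ has $|I(y)|\le4\log_2((j+1)N)$. If two ladder lines satisfy $2^i\le\rho(y,y')<2^{i+1}$, then $i\in I(y)\cup I(y')$.*

**Proof.** The nonnegative terms $\log_2\big(\nu(y,2^{i+2})/\nu(y,2^{i-2})\big)$ telescope to at most $4\log_2((j+1)N)$, and each $i\in I(y)$ contributes at least $1$.

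The balls of radius $2^{i-2}$ around $y$ and $y'$ are disjoint. Both lie in the ball of radius $2^{i+2}$ around either line. Hence $i$ belongs to the set of the line whose small ball holds fewer lines. □

For a ladder line $y$ with apex $b$, let $\Lambda(y)$ consist of the positive numbers among

$$\|b-b'\|\quad\text{and}\quad 2^{-i}\,\mathrm{dist}(y,b'),\qquad b'\in B,\ i\in I(y).$$

This list depends only on $y$ and on the ladder, and not on $t$. A contact $(c,y)$ is *cheap* if $8w/\lambda$ is good for it for some $\lambda\in\Lambda(y)$. Otherwise it is *expensive*. By Claim 4.5,

$$(c,y)\text{ is cheap if some }\lambda\in\Lambda(y)\text{ satisfies }\tfrac16\le\lambda/R\le4.\tag{3}$$

We say that $x$ *owns* $c$ if it has an expensive contact $(c,y)$.

**Lemma 4.7** *A center $c\in C_t$ is owned by at most one line of step $t$.*

**Proof.** Suppose that $x=x_{t,a}$ and $x'=x_{t,a'}$, where $a'<a$, have expensive contacts $(c,y)$ and $(c,y')$. Denote their apexes by $b,b'$ and their widths by $w\ge w'$. Put

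$$R=\|c-b\|,\qquad R'=\|c-b'\|,\qquad D=\|b-b'\|>0 .$$

Since $D\in\Lambda(y)\cap\Lambda(y')$, (3) shows that neither $R$ nor $R'$ lies in $[D/4,6D]$. The larger of the two is at least $D/2$, so it exceeds $6D$. The smaller then exceeds $5D$, so it also exceeds $6D$. Therefore

$$6/7\le R/R'\le7/6 .$$

Let $\rho=\rho(y,y')$. Two applications of (2) give

$$|R\rho-\mathrm{dist}(y',b)|\le2w,\qquad|R'\rho-\mathrm{dist}(y,b')|\le2w.\tag{4}$$

*Case 1: $R'\rho<8w$.* Then $\mathrm{dist}(y,b')<10w$, while $\mathrm{dist}(x,b')\ge50w$ by (ii). Applying (1) to the lines $y,x$ and the point $b'$ gives $D\rho(y,x)>40w$. Hence $2w/R\le8w/D<\rho(y,x)$. So $(c,y)$ is cheap, a contradiction.

*Case 2: $R'\rho\ge8w$.* Then $R\rho\ge6w$. By (4), both $\mathrm{dist}(y,b')/(R'\rho)$ and $\mathrm{dist}(y',b)/(R\rho)$ lie in $[2/3,4/3]$. Choose $i$ with $2^i\le\rho<2^{i+1}$. If $i\in I(y)$, then $\lambda=2^{-i}\mathrm{dist}(y,b')$ belongs to $\Lambda(y)$, and

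$$\frac\lambda R=\frac{\mathrm{dist}(y,b')}{R'\rho}\cdot\frac{R'}R\cdot\frac\rho{2^i}\in\Big[\frac47,\frac{28}9\Big].$$

So $(c,y)$ is cheap by (3). Otherwise $i\in I(y')$ by Claim 4.6, and the symmetric computation shows that $(c,y')$ is cheap. Either way we have a contradiction. □

#### 4.2.2 Encoding a Step

By Lemma 4.7, some line $x$ of step $t$ owns at most $g$ centers. We describe $x$ to a decoder that knows the ladder but does not know $t$.

The description begins with the class of $x$, for which there are at most $km$ options. The decoder lists the lines of this class in the order of their steps. It then repeatedly looks at the first remaining line $y$ and reads an instruction.

- If $y$ is the line $x$ of step $t$, the instruction is "stop". The decoder now knows $t$.
- Otherwise we choose a contact $(c,y)$, and the instruction specifies a good radius $\theta$ for it. The decoder removes all lines $z$ with $\rho(y,z)\le\theta$.

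The line $x$ is never removed. So in the second case $y$ comes from an earlier step, and a contact exists. After $c$ is used, all lines in contact with it are gone. Each center is therefore used at most once, and there are at most $k$ removals.

A good radius can always be given *explicitly*, as the largest power of two strictly below $\rho(y,x)$. This radius is good by Claim 4.5, and it has at most $m+1$ possible values by Claim 4.2. Distinct steps have distinct descriptions, so $N\le km(m+2)^k$. By Claim 4.6, every list $\Lambda(y)$ then has size at most $\Lambda=O(k^2\log m)$.

Now use an explicit radius only when the contact is expensive. For a cheap contact, give a position in $\Lambda(y)$ instead. At most $g$ radii are explicit. The description consists of the class, a word of length $k$ over the symbols "stop", "explicit", $1,\dots,\Lambda$, and $g$ explicit values. Hence

$$N\le km\,(\Lambda+2)^k(m+1)^g\le f(k)\,m^{g+1}\log^km .$$

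This proves Theorem 4.4. □

### 4.3 From Costs to Ladders

**Theorem 4.8** *Let $Z_1,\dots,Z_T$ each consist of at most $2n$ input lines. Let $C_1,\dots,C_T$ be sets of at most $k$ points, and let $\Phi_1,\dots,\Phi_T\in[\eta/2,nV^2]$. Suppose that*

$$\varepsilon\sum_{s<t}\mathrm{cost}(Z_s,C_t)\le\Phi_t\le\mathrm{cost}(Z_t,C_t\cup J)\tag{5}$$

*for every $t$ and every $J\subseteq C_1\cup\dots\cup C_T$ with $|J|\le j$. Then $T\le f(k)\,\varepsilon^{-1}m^{g+3}\log^km$.*

**Proof.** The numbers $\Phi_t$ lie in $O(m)$ dyadic intervals. Keep only the indices of the most popular interval $[\Phi,2\Phi)$. Let $B$ be the set $C_t$ of the last such index, and drop that index. Let $T'$ be the number of remaining indices, so that $T\le O(m)(T'+1)$. Summing over remaining indices only, (5) gives

$$\sum_s\mathrm{cost}(Z_s,B)\le2\Phi/\varepsilon,\qquad\sum_{s<t}\mathrm{cost}(Z_s,C_t)\le2\Phi/\varepsilon.\tag{6}$$

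**Choosing the lines.** For each $t$ we choose lines $\ell_{t,a}\in Z_t$ and points $b_{t,a}\in B$, for $a=0,\dots,j$ in turn. Let $P_a=C_t\cup\{b_{t,0},\dots,b_{t,a-1}\}$. Let $\delta_1\ge\delta_2\ge\cdots$ be the squared distances of the lines of $Z_t$ from $P_a$. By (5),

$$\Phi\le\sum_i\delta_i\le\sum_r r\,\delta_r,$$

where $r$ ranges over the at most $m$ powers of two up to $|Z_t|$. So for some such $r$, at least $r$ lines have squared distance at least $\Phi/(mr)$ from $P_a$.

Take the largest such $r$, and choose $\ell_{t,a}$ uniformly among those lines. Let $b_{t,a}$ be its nearest point in $B$, and put

$$w_{t,a}=\tfrac1{51}\sqrt{\Phi/(mr)}.$$

As $P_a$ grows, $r$ cannot increase. The widths are therefore nondecreasing in $a$. Moreover, for any fixed set $Q$, Markov's inequality, applied conditionally on the earlier choices, gives

$$\Pr\big[\mathrm{dist}(\ell_{t,a},Q)>w_{t,a}/2\big]\le4\cdot51^2\,m\cdot\mathrm{cost}(Z_t,Q)/\Phi.\tag{7}$$

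**Removing conflicts.** Call $t$ *bad* if $\mathrm{dist}(\ell_{t,a},B)>w_{t,a}/2$ for some $a$. Call a pair $s<t$ a *conflict* if $\mathrm{dist}(\ell_{s,a},C_t)>w_{s,a}/2$ for some $a$. Let $\Gamma=8\cdot51^2(j+1)m/\varepsilon$.

By (6) and (7), the expected number of bad indices is at most $\Gamma$, and the expected number of conflicts is at most $\Gamma T'$. Fix an outcome with at most $3\Gamma$ bad indices and at most $3\Gamma T'$ conflicts.

If $T'<6\Gamma$ we are done. Otherwise at least $T'/2$ indices are not bad, and their conflict graph has average degree at most $12\Gamma$. By Turán's theorem, it has an independent set of size $N\ge T'/(24\Gamma+2)$.

For every $t$ in this set, let $x_{t,a}$ be the translate of $\ell_{t,a}$ through $b_{t,a}$. The translation changes distances by at most $w_{t,a}/2$, so properties (i)–(iii) hold. Thus $T\le O(m\Gamma N)$, and Theorem 4.4 completes the proof. □

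### 4.4 Comparing Checkpoints

To compare two suffixes on all queries, we discretize the centers. The construction refines the pairwise closest points of [1].

**Claim 4.9** *Let $S$ be a weighted set of input lines that is described by $s$ bits. There is a set $G(S)$ of $(sm/\varepsilon)^{O(d)}$ points, which can be enumerated with $(dsm/\varepsilon)^{O(1)}$ memory and time per point. There is also a rounding map $c\mapsto c'$ from $\mathrm{Ball}(2V)$ to $G(S)$ with the following properties.*

*(a) $\|c-c'\|\le V$, and every line of $S$ that contains $c$ contains $c'$.*

*(b) If $P'$ is obtained from $P$ by rounding some of its points, then every $S'\subseteq S$ satisfies*
$$|\mathrm{cost}(S',P')-\mathrm{cost}(S',P)|\le\varepsilon\,\mathrm{cost}(S',P)+\eta/10.$$

**Proof.** For $y\in S$, let $u_y$ be the difference of its defining points. Let $Q(y)$ consist of these two points and, for each line of $S$ not parallel to $y$, the point of $y$ closest to that line. For a small $\sigma>0$, let $F$ consist of $0$ and the numbers $\pm\sigma(1+\varepsilon/9)^i$, $i\ge0$, of magnitude at most $3V$. Define

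$$G(S)=\{o+\beta u_y+\xi:\ y\in S,\ o\in Q(y),\ \beta\in F,\ \xi\in F^d\}.$$

Given $c$, let $y$ be its nearest line in $S$, let $p$ be its projection on $y$, and let $o$ be the point of $Q(y)$ nearest to $p$. Write $p=o+\beta u_y$ and $c=p+\xi$. Comparison with a defining point of $y$ gives $\|\beta u_y\|,\|\xi\|\le3V$. Obtain $c'$ by rounding $\beta$ and the coordinates of $\xi$ toward zero into $F$.

For small $\sigma$ we have $\|c-c'\|\le V$. If $c\in\ell\in S$, then $\xi=0$, and either $\ell=y$ or $c=o$. This proves (a).

Now let $\ell\in S$ and $\tau=\mathrm{dist}(\ell,c)$. Then $\|\xi\|\le\tau$. If $\ell$ is not parallel to $y$ and $o_\ell$ is the point of $y$ closest to $\ell$, then

$$\|p-o\|\rho(y,\ell)\le\|p-o_\ell\|\rho(y,\ell)\le\mathrm{dist}(\ell,p)\le2\tau.$$

For parallel $\ell$ the left side is zero. A unit move along $y$ changes the distance to $\ell$ by at most $\rho(y,\ell)$. Hence rounding changes $\tau$ by at most $\varepsilon\tau/3+2\sigma\Delta$, and it changes $\tau^2$ by at most $\varepsilon\tau^2+O(\sigma^2\Delta^2/\varepsilon)$. Take minima over the centers and sum over the lines. A suitable $\sigma=2^{-O(s+m)}$ gives (b). □

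**Algorithm 2: ABSORBS$(S_Y,S_X)$**

*Input:* $(k+j,\varepsilon)$-coresets of two suffixes $Y\subset X$.

*Output:* Accept or reject, as in Claim 4.10.

1. Let $G=G(S_X\cup S_Y)$.
2. **Accept** if every nonempty $C\subseteq G\cap\mathrm{Ball}(2V)$ with $|C|\le k$ has a set $J\subseteq G$ with $|J|\le j$ and
$$\mathrm{cost}(S_X,C\cup J)\le(1+8\varepsilon)\,\mathrm{cost}(S_Y,C)+\eta .$$
3. Otherwise **reject**.

**Claim 4.10** *Let $C$ range over nonempty sets of at most $k$ points, and $J$ over sets of at most $j$ points. If Algorithm 2 accepts, then every $C\subseteq\mathrm{Ball}(V)$ has a set $J$ with*

$$\mathrm{cost}(X,C\cup J)\le(1+20\varepsilon)\,\mathrm{cost}(Y,C)+2\eta.\tag{8}$$

*If it rejects, then some $C\subseteq\mathrm{Ball}(2V)$ satisfies, for all $J\subseteq\mathrm{Ball}(2V)$,*

$$\mathrm{cost}(X\setminus Y,C\cup J)\ge\varepsilon\,\mathrm{cost}(Y,C)+\eta/2.\tag{9}$$

**Proof.** By the coreset property and Claim 4.9(b),

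$$|\mathrm{cost}(S_X,P')-\mathrm{cost}(X,P)|\le3\varepsilon\,\mathrm{cost}(X,P)+\eta/10,\tag{10}$$

and the same holds for $Y$.

If the algorithm accepts, apply its test to the rounding of $C$. Then (10) and $(1+8\varepsilon)(1+3\varepsilon)\le(1+20\varepsilon)(1-3\varepsilon)$ give (8).

If it rejects, take a set $C$ that fails the test, and round $J$. Then (10) and $(1+8\varepsilon)(1-3\varepsilon)\ge(1+\varepsilon)(1+3\varepsilon)$ give

$$\mathrm{cost}(X,C\cup J)\ge(1+\varepsilon)\,\mathrm{cost}(Y,C)+\eta/2 .$$

Subtracting $\mathrm{cost}(Y,C\cup J)\le\mathrm{cost}(Y,C)$ yields (9). □

**Proof of Theorem 3.3.** A copy of Algorithm 1 starts at most $2n$ instances of Theorem 3.2. With probability at least $1-1/n$, all of them are correct throughout. Assume this event.

**Approximation.** Any two neighboring checkpoints $Y\subset X$ either differ by one line or satisfy the statement (8). This holds when they become neighbors. It persists when a line $\ell$ is added to both, since $\mathrm{dist}(\ell,C\cup J)\le\mathrm{dist}(\ell,C)$.

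Let $X$ be the checkpoint chosen in Step 3. Either $X=W$, or its shorter neighbor $Y$ satisfies $Y\subsetneq W\subsetneq X$. In the latter case we apply (8) to an optimal solution for $Y$ in $\mathrm{Ball}(V)$. In both cases

$$\mathrm{opt}_{k+j}(X)\le(1+20\varepsilon)\,\mathrm{opt}_k(W)+\varepsilon\gamma.$$

By Claim 4.2, each of the two optima is zero or at least $\gamma$. So $\mathrm{opt}_{k+j}(X)\le(1+21\varepsilon)\,\mathrm{opt}_k(W)$.

Rounding an optimal solution for $X$ shows that the set $P$ of Step 4 has $\mathrm{cost}(S_X,P)\le(1+4\varepsilon)\,\mathrm{opt}_{k+j}(X)$. Here we use (10) if this optimum is positive, and Claim 4.9(a) if it is zero. Consequently

$$\mathrm{cost}(W,P)\le\mathrm{cost}(X,P)\le v\le(1+O(\varepsilon))\,\mathrm{opt}_k(W).$$

**Memory and time.** After Step 2, Algorithm 2 rejects every pair $X_{2t-1}\subset X_{2t+1}$. Let $C_t$ be the set given by (9), and put

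$$Z_t=X_{2t+1}\setminus X_{2t-1},\qquad\Phi_t=\varepsilon\,\mathrm{cost}(X_{2t-1},C_t)+\eta/2 .$$

Since $\mathrm{cost}(X_{2t-1},C_t)\le2n(3V)^2$, we have $\Phi_t\in[\eta/2,nV^2]$. The sets $Z_s$ with $s<t$ are disjoint parts of $X_{2t-1}$, so (5) holds. By Theorem 4.8, the number of checkpoints is at most

$$f(k)\,\varepsilon^{-1}m^{g+3}\log^km .$$

Multiplying by the size of one instance, and using $(\ln m)^k\le k!\,m$, gives the memory bound. A copy that exceeds it is aborted, which happens only in the failure event.

The searches over $G$ hold at most $k+j$ candidate points at a time. For fixed $k,d,\varepsilon$ they take time polynomial in $m$. □

### 4.5 Lower Bound

We prove Theorem 3.4 by a reduction from INDEX. Alice holds $N$ bits and sends one message, from which Bob must recover a bit of his choice with probability at least $2/3$. This requires $\Omega(N)$ bits, even with public randomness [15].

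Let $e=g$ if the algorithm reports $v$, and $e=g-1$ if it reports only $P$. For a sufficiently large constant $K=K(k)$, put

$$R=\Big\lceil\sqrt{K\alpha\log_2^kU}\Big\rceil,\qquad M=R^2,\qquad h=\lfloor\log_MU\rfloor-2,\qquad N=\binom he .$$

We may assume that $e\ge1$ and $h\ge2k$, since otherwise the claimed bound is a constant. Then $N$ has the order stated in the theorem, and $M\ge K\alpha N$.

**Alice's lines.** For $A\subseteq[h]$, let $\sigma(A)=\sum_{i\in A}M^{-i}\in[0,1)$. Let $L(A)$ be the block of $j+1$ parallel lines

$$\{(x,y):\ y=4Ma+\sigma(A)x\},\qquad a=0,\dots,j.$$

Alice's bits are indexed by the $e$-element subsets of $[h]$. She goes through these sets $A$ in decreasing order of $\sigma(A)$. She feeds $L(A)$ to the algorithm if the bit is $1$, and $L(\emptyset)$ if it is $0$. She then sends the memory state to Bob.

**Bob's lines.** Bob wants the bit of $A$. For $i\in A$ let $\pi_i=\sigma(A\cap[i-1])$, and define

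$$c_{a,i}=(M^{i+1},\ 4Ma+\pi_iM^{i+1}),\qquad a=0,\dots,j.$$

Let $p=c_{0,\min A}$, which lies on the line $y=0$. Bob completes these $(j+1)e$ points to a set of $k$ *pins* by adding the *fillers* $p-(0,R),\,p-(0,2R),\dots$. Any two pins are at least $R$ apart.

Through each pin he feeds $k+j+1$ lines, of slopes $0,\dots,k+j$. He then feeds copies of the line $y=0$ until the window starts exactly at the block of $A$. This is possible because $n\ge(j+1)N+k(k+j+1)$. Every line we have used contains two integer points with coordinates of magnitude at most $M^{h+2}\le U$.

**Claim 4.11** *If $\sigma(A')<\sigma(A)$, then every line of $L(A')$ is within distance $2$ of a pin. The lines of $L(A)$ are at distance at least $M/2$ from all pins and from one another.*

**Proof.** The least element $i$ of the symmetric difference of $A$ and $A'$ belongs to $A$. Hence $0\le\sigma(A')-\pi_i\le2M^{-i-1}$, and line $a$ of $L(A')$ passes within $2$ of $c_{a,i}$.

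For every $i\in A$ we have $M^{-i}\le\sigma(A)-\pi_i\le2M^{-i}$. So the vertical offset of line $a'$ of $L(A)$ from $c_{a,i}$ lies in $4M(a'-a)+[M,2M]$, and its magnitude is at least $M$. The fillers lie below $p$, which lies below all these lines. The lines themselves are vertically $4M$ apart. Since their slope is less than $1$, Euclidean distances are at least half the vertical ones. □

Say that $P$ *marks* the pins if every pin has a point of $P$ within distance $R/3$.

**Claim 4.12** *Let $|P|\le k+j$.*

*(a) If $\mathrm{cost}(W,P)\le4\alpha(j+1)N$, then $P$ marks the pins.*

*(b) If the bit is $1$ and $P$ marks the pins, then $\mathrm{cost}(W,P)\ge M^2/16$.*

**Proof.** (a) Two of the $k+j+1$ lines through a pin have the same nearest center. Their angle is $\Omega_k(1)$. By (1), that center is within $O_k(\sqrt{\alpha N})$ of the pin, which is at most $R/3$ for large $K$.

(b) Marking uses $k$ distinct points of $P$, all at distance at least $M/4$ from the lines of $L(A)$. Each of the at most $j$ other points is closer than $M/4$ to at most one of these $j+1$ lines. So some line is at distance at least $M/4$ from $P$. □

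**Decoding from $v$.** If the bit is $0$, the pins show that $\mathrm{opt}_k(W)\le4(j+1)N$, so $v\le4\alpha(j+1)N$. If the bit is $1$, Claim 4.12 gives $v\ge\mathrm{opt}_{k+j}(W)>4\alpha(j+1)N$. Thus $v$ determines the bit.

**Decoding from $P$.** If the bit is $0$, then $P$ marks the pins by Claim 4.12(a). Suppose that the bit is $1$. Since now $e=g-1$, the points $c_{a,i}$ and the $j+1$ points $(0,4Ma)$ together number at most $k$. They meet all lines of $W$ except possibly those through the fillers, and these pass within $kR$ of $p$. Hence

$$\mathrm{cost}(W,P)\le\alpha\,\mathrm{opt}_k(W)=O_k(\alpha M)<M^2/16 .$$

By Claim 4.12(b), $P$ does not mark the pins. So Bob learns the bit by checking whether $P$ marks them.

In both cases the memory state has $\Omega(N)$ bits, which proves Theorem 3.4. □

For streams with arbitrary deletions, give Bob the bits that precede $A$ and let him delete their blocks. This is the augmented INDEX problem, which also requires $\Omega(N)$ bits [16].

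## References

[1] Y. Marom and D. Feldman. Coreset for k-means of streaming lines. Manuscript, 2018.

[2] Y. Marom and D. Feldman. k-Means clustering of lines for big data. NeurIPS 2019. Extended version: arXiv:1903.06904.

[3] J. Gao, M. Langberg and L. J. Schulman. Clustering lines in high-dimensional space: classification of incomplete data. ACM Transactions on Algorithms 7(1), 2010.

[4] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. SODA 2012.

[5] S. Har-Peled. Coresets for discrete integration and clustering. FSTTCS 2006.

[6] V. Braverman, H. Lang, K. Levin and M. Monemizadeh. A unified approach for clustering problems on sliding windows. arXiv:1504.05553, 2015.

[7] A. Epasto, M. Mahdian, V. Mirrokni and P. Zhong. Improved sliding window algorithms for clustering and coverage via bucketing-based sketches. SODA 2022.

[8] D. P. Woodruff, P. Zhong and S. Zhou. Near-optimal k-clustering in the sliding window model. NeurIPS 2023.

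[9] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.

[10] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.

[11] M. Edwards and K. Varadarajan. No coreset, no cry: II. FSTTCS 2005.

[12] V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal and S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. NeurIPS 2021.

[13] G. Fabiański, M. Pilipczuk, S. Siebertz and S. Toruńczyk. Progressive algorithms for domination and independence. STACS 2019.

[14] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC 2003.

[15] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. Computational Complexity 8(1), 1999.

[16] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. Journal of Computer and System Sciences 57(1), 1998.
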